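\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short proof of the rigidity theorem for pinned subspace-incidence systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a hypergraph and a fixed subspace of $\R^d$ for each hyperedge, a \emph{pinned subspace-incidence system} asks for a placement of the vertices in which the span of each hyperedge contains its subspace. Sitharam, Tarifi and Wang characterized the generically minimally rigid systems with pins in general position by a sparsity count and a labeling condition. We give a short proof of their theorem for all dimensions, hyperedge sizes and weights. Sufficiency is a dimension count for one bilinear map. Necessity follows from K\H{o}nig's edge-coloring theorem. We also make the hypothesis on the pins precise: they must come from some placement of the vertices and avoid a set of measure zero. For every $d\ge4$ the statement becomes false if the first requirement is dropped, or if the second is weakened to linear independence of any $d$ pins.
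\end{abstract}

\section{Introduction}

In a \emph{pinned subspace-incidence system} $(H,Q)$, every hyperedge of a hypergraph $H$ carries a few fixed vectors of $\R^d$, its \emph{pins}. The task is to assign vectors to the vertices so that each pin is a linear combination of the vectors of its hyperedge. This is dictionary learning with known supports: the pins are the data and the vertex vectors are the dictionary.

Sitharam, Tarifi and Wang \cite[Theorem 12]{stw16} characterized generic minimal rigidity of these systems, following the conference papers \cite{stw14,ws15}. We know of no other proof. They express the incidences by minors, differentiate the minors, and expand the determinant of the resulting rigidity matrix along groups of columns, as White and Whiteley \cite{ww87} did for bar-and-body frameworks. Both directions then use simultaneous row elimination in the blocks of the expansion. Sufficiency also requires that the terms of the expansion do not cancel, which \cite{stw16} attributes to general position of the pins without a detailed argument.

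\section{Contributions}

We prove the theorem of \cite{stw16}, stated below as Theorem~\ref{thm:main}, in two steps.
\begin{itemize}
\item We write the pins as a bilinear function of the points and the coefficients. For pins in general position its derivative is onto, so minimal rigidity amounts to a single equality of dimensions (Lemma~\ref{lem:count}). No question of cancellation arises.
\item We obtain the map-decomposition and its labeling together, by splitting the rigidity matrix along groups of \emph{rows} and edge-coloring a bipartite multigraph (Lemma~\ref{lem:label}). Neither row elimination nor a decomposition theorem for sparse hypergraphs is needed.
\end{itemize}

The phrase ``pins in general position'' is not defined in \cite{stw16}. Genericity there means avoiding a measure-zero set that depends only on $H$ \cite[Section 4.2]{stw16}. The stated purpose of the hypothesis is to exclude hypergraphs whose pins are non-generic for every placement of the vertices \cite[Section 5.2.1]{stw16}. Accordingly, we assume that the system has a realization and that its pins avoid a measure-zero set.

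Section~\ref{sec:hyp}, which is not part of the proof, shows that this reading loses nothing. The conclusion extends to every generic framework on each hypergraph that it admits. On every other hypergraph satisfying the combinatorial conditions, the conclusion is false for all pins. Such hypergraphs exist exactly when $d\ge4$.

Counting dimensions at regular points goes back to Asimow and Roth \cite{ar78}; see \cite{cmnt} for a version for hypergraphs. Kir\'aly, Theran and Tomioka \cite{ktt} apply Sard's theorem to a matrix product in the same spirit, for low-rank completion. The product form of the entries of the rigidity matrix is from \cite{stw16}, and the use of Laplace expansion on rigidity matrices is from \cite{ww87}.

\section{Preliminaries}

Fix $d\ge2$. We write $[n]=\{1,\dots,n\}$ and $\langle P\rangle$ for the linear span of $P$. Let $H=(V,E,m)$ be a weighted hypergraph. Its hyperedges $e_k$ are distinct nonempty subsets of $V$, of size $s_k<d$ and positive integer weight $m_k\le d$. Put
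\[
N=\sum_k m_k,\qquad \delta=(d-1)|V|-\sum_k m_k(d-s_k).
\]
The next two definitions follow \cite[Definitions 1, 3, 4 and 6]{stw16}.

\begin{definition}
A \emph{pinned subspace-incidence system} $(H,Q)$ attaches to each $e_k$ a subspace $q_k\subseteq\R^d$ with a basis of \emph{pins} $x^k_1,\dots,x^k_{m_k}$. A \emph{realization} $p$ assigns a point $p_v\in\mathbb{P}^{d-1}(\R)$ to each $v\in V$ so that
\[
q_k\subseteq L_k:=\langle p_v: v\in e_k\rangle\qquad\text{for all }k.
\]
If $p$ exists, the system is \emph{realizable} and $(H,Q,p)$ is a \emph{framework}.
\end{definition}

We write $x\in(\R^d)^N$ for the tuple of all pins. Since rigidity is a local notion, we may represent each $p_v$ by a unit vector. Two frameworks on $H$ are close if their pins and their points are close.

\begin{definition}
A framework is \emph{rigid} if $p$ is isolated among the realizations of $(H,Q)$. It is \emph{minimally rigid} if, in addition, deleting any one pin destroys rigidity. It is \emph{generic} (for minimal rigidity) if the frameworks in some neighborhood of it are either all minimally rigid or all not. A system is \emph{generically minimally rigid} if it has a framework that is generic and minimally rigid.
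\end{definition}

Besides the implicit function theorem, the proof uses three classical facts.
\begin{description}
\item[Sard \cite{sard}.] The critical values of a $C^\infty$ map from a manifold to $\R^n$, i.e.\ the images of points where the derivative is not onto, form a set of measure zero.
\item[Laplace.] Given a partition of the rows of a nonsingular matrix, there is a partition of its columns for which all diagonal blocks are square and nonsingular. (Take a nonzero term of the Laplace expansion.)
\item[K\H{o}nig \cite{konig}.] The edges of a bipartite multigraph with all degrees at most $n$ can be colored with $n$ colors so that edges sharing an endpoint get different colors.
\end{description}

\section{Algebraic Representation and Linearization}

\subsection{Representation by a Bilinear Map}

Give each pin a vector of coefficients $b^{k,l}\in\R^{e_k}$, and define the \emph{pin map}
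\[
\Phi:(S^{d-1})^V\times\prod_{k,l}\R^{e_k}\longrightarrow(\R^d)^N,
\qquad
\Phi(p,b)^k_l=\sum_{v\in e_k}b^{k,l}_v\,p_v .
\]
Then $p$ realizes $(H,Q)$ if and only if $\Phi(p,b)=x$ for some $b$. The dimension of the domain minus that of the target is $\delta$.

\begin{definition}
The pins are in \emph{general position} if $x$ is not a critical value of $\Phi$.
\end{definition}

By Sard's theorem this excludes a set of measure zero, depending only on $H$.

\smallskip
\noindent\textbf{Note:} in particular, pins whose coordinates are algebraically independent over $\mathbb{Q}$ are in general position. The reason is standard. If $\Phi(p,b)=x$, each partial derivative on $\mathbb{Q}(x)$ extends to a derivation $\partial$ of $\mathbb{Q}(p,b)$ \cite[VIII.5]{lang}. Then $(\partial p,\partial b)$ is a tangent vector that $d\Phi$ sends to the coordinate vector $\partial x$.

\subsection{Linearization and Genericity}

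Call $p$ \emph{nondegenerate} if for each $k$ the vectors $p_v$, $v\in e_k$, are linearly independent. As $s_k<d$, such $p$ form an open dense set. For nondegenerate $p$ the equation $\Phi(p,b)=x$ has at most one solution $b$, and it depends continuously on $(p,x)$. Call a framework \emph{regular} if $p$ is nondegenerate and $d\Phi$ is onto at $(p,b)$.

\begin{lemma}\label{lem:count}
All frameworks close enough to a regular framework are regular. A regular framework is minimally rigid if and only if $\delta=0$.
\end{lemma}

\begin{proof}
The first claim holds because $b$ varies continuously and both requirements are open conditions.

By uniqueness and continuity of $b$, the projection $(p',b')\mapsto p'$ identifies a neighborhood of $(p,b)$ in $\Phi^{-1}(x)$ with the realizations near $p$. By the implicit function theorem this is a manifold of dimension $\delta$. So a regular framework is rigid if and only if $\delta=0$.

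Deleting the pin $x^k_l$ removes one component of $\Phi$, along with the variables $b^{k,l}$, which occur in no other component. The framework stays regular and $\delta$ increases by $d-s_k>0$. So a rigid regular framework is minimally rigid.
\end{proof}

\subsubsection{The Rigidity Matrix}

Let $p$ be nondegenerate. The derivative of the pin map is
\begin{equation}\label{eq:derivative}
d\Phi(\dot p,\dot b)^k_l=\sum_{v\in e_k}b^{k,l}_v\,\dot p_v+\sum_{v\in e_k}\dot b^{k,l}_v\,p_v .
\end{equation}
The second sum ranges over $L_k$, independently for each pin. Identify the tangent space of the sphere at $p_v$ with $\R^d/\langle p_v\rangle$. Then $d\Phi$ is onto if and only if the following map is onto:
\begin{equation}\label{eq:reduced}
\bigoplus_{v}\R^d/\langle p_v\rangle\longrightarrow\bigoplus_{k,l}\R^d/L_k,
\qquad
\dot p\longmapsto\Big(\sum_{v\in e_k}b^{k,l}_v\,\dot p_v\Big)_{k,l}.
\end{equation}

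Choose $f_1,\dots,f_{d-1}\in\R^d$ that give a basis of every $\R^d/\langle p_v\rangle$, and such that $f_{s_k},\dots,f_{d-1}$ give a basis of $\R^d/L_k$ for every $k$. Almost any choice works. Define numbers $D^k_{t,j}$ by
\[
f_j\equiv\sum_{t=1}^{d-s_k}D^k_{t,j}\,f_{s_k-1+t}\pmod{L_k}.
\]
For $j\ge s_k$ the vector $f_j$ is itself one of the basis vectors on the right. Hence $D^k_{t,j}=0$ unless $j$ belongs to
\[
C_k(t)=\{1,\dots,s_k-1\}\cup\{s_k-1+t\}.
\]
The matrix of \eqref{eq:reduced} in these bases is the \emph{rigidity matrix} $M$. Its rows are the triples $(k,t,l)$ with $t\in[d-s_k]$ and $l\in[m_k]$. Its columns are the pairs $(v,j)\in V\times[d-1]$. With $b^{k,l}_v=0$ for $v\notin e_k$, its entries are
\begin{equation}\label{eq:entries}
M[(k,t,l),(v,j)]=D^k_{t,j}\,b^{k,l}_v .
\end{equation}
For a regular framework with $\delta=0$, the matrix $M$ is square and nonsingular.

\section{Combinatorial Rigidity Characterization}

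\subsection{Required Hypergraph Properties}\label{sec:maps}

We recall the terms used in the theorem. The multi-hypergraph $\widehat H$ has $m_k(d-s_k)$ copies of each $e_k$. A \emph{map-decomposition} of $\widehat H$ chooses one vertex of each copy as its \emph{tail} and divides the copies into \emph{maps} $1,\dots,d-1$, so that every vertex is a tail exactly once in every map. A \emph{labeling} names the copies of $e_k$ by the rows $(k,t,l)$. It is \emph{compatible} with the decomposition if $j\in C_k(t)$ whenever the copy $(k,t,l)$ lies in map $j$. This is the requirement in \cite{stw16} that the row not vanish identically on the columns of coordinate $j$.

Thus a map-decomposition with a compatible labeling is just a bijection
\begin{equation}\label{eq:pi}
\pi:\{\text{rows}\}\to\{\text{columns}\},\quad (k,t,l)\mapsto(v,j),\quad\text{with } v\in e_k,\ j\in C_k(t),
\end{equation}
where $v$ is the tail and $j$ is the map.

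\subsection{Characterizing Rigidity}

\begin{theorem}[main theorem of \cite{stw16}]\label{thm:main}
Let $(H,Q)$ be a realizable system with pins in general position. It is generically minimally rigid if and only if both of the following hold.
\begin{enumerate}
\item[(1)] We have $\sum_k m_k(d-s_k)=(d-1)|V|$, and
$\sum_{e_k\subseteq V'}m_k(d-s_k)\le(d-1)|V'|$ for all $V'\subseteq V$.
\item[(2)] Some map-decomposition of $\widehat H$ has a compatible labeling in which
\begin{enumerate}
\item[(2a)] distinct copies with the same $k$ and $l$ lie in different maps;
\item[(2b)] distinct copies with the same $k$ and $t$ have different tails.
\end{enumerate}
\end{enumerate}
\end{theorem}

In \cite{stw16}, Condition (1) is also phrased as the existence of a map-decomposition. The two forms agree, since (1) is Hall's condition for a perfect matching of the copies with the pairs $(v,j)$. Our proof does not depend on this.

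The combinatorial part of the proof is the following lemma. We decide first which columns go to which $k$, then to which $t$, and last to which $l$.

\begin{lemma}\label{lem:label}
If the rigidity matrix $M$ is square and nonsingular, then Conditions (1) and (2) hold.
\end{lemma}

\begin{proof}
Group the rows of $M$ by $k$. By Laplace, the columns split into sets $S_k$ giving nonsingular diagonal blocks $M_k$. Fix $k$ and group the rows of $M_k$ by $t$. By Laplace again, $S_k$ splits into sets $S_{k,t}$ of size $m_k$ giving nonsingular diagonal blocks $M_{k,t}$. From \eqref{eq:entries} we read off two facts.
\begin{enumerate}
\item[(i)] Column $(v,j)$ of $M_{k,t}$ is $D^k_{t,j}$ times the vector $(b^{k,l}_v)_l$. These columns are nonzero and no two are proportional. So the pairs $(v,j)\in S_{k,t}$ satisfy $v\in e_k$ and $j\in C_k(t)$, and their vertices $v$ are distinct.
\item[(ii)] For fixed $j$, the columns $(v,j)$ of $M_k$ lie in the space $\{(D^k_{t,j}\,y_l)_{t,l}: y\in\R^{m_k}\}$, of dimension at most $m_k$. So $S_k$ contains at most $m_k$ pairs with this $j$.
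\end{enumerate}

Form a bipartite multigraph with the indices $t$ on one side and the indices $j$ on the other, taking each pair $(v,j)\in S_{k,t}$ as an edge from $t$ to $j$. Every $t$ has degree $m_k$, and by (ii) every $j$ has degree at most $m_k$. Color the edges with colors $l\in[m_k]$ by K\H{o}nig's theorem. Each $t$ meets each color exactly once. Let $\pi(k,t,l)$ be the edge of color $l$ at $t$.

Doing this for all $k$ gives a bijection $\pi$ from rows to columns. By (i) it has the form \eqref{eq:pi} and satisfies (2b). It satisfies (2a) because edges of the same color end at different $j$. Finally, $\pi$ sends the rows with $e_k\subseteq V'$ into $V'\times[d-1]$, which gives (1).
\end{proof}

\begin{proof}[Proof of the main theorem]
Suppose the conditions hold, so that $\delta=0$. Take any realization $p$ and any $b$ with $\Phi(p,b)=x$. By general position $d\Phi$ is onto at $(p,b)$, and since $\delta=0$ it is also injective. A nontrivial linear relation among the vectors $p_v$, $v\in e_k$, used as $\dot b^{k,1}$ in \eqref{eq:derivative}, would give a nonzero vector in its kernel. So $p$ is nondegenerate and the framework is regular. By Lemma~\ref{lem:count}, it and all nearby frameworks are minimally rigid. Hence $(H,Q)$ is generically minimally rigid.

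Conversely, let $(H,Q,p)$ be generic and minimally rigid, and take $b$ with $\Phi(p,b)=x$. Again $d\Phi$ is onto at $(p,b)$. Move $p$ slightly to a nondegenerate $p'$, and move the pins to $\Phi(p',b)$. The new framework is regular because $d\Phi$ stays onto, and it is minimally rigid by genericity. Lemma~\ref{lem:count} gives $\delta=0$. So its rigidity matrix is square and nonsingular, and Lemma~\ref{lem:label} gives (1) and (2).
\end{proof}

The proof shows more than was claimed. Under the hypothesis of the theorem, the equality $\delta=0$ alone implies the rest of (1) and (2), and it makes \emph{every} realization minimally rigid.

\subsection{The Hypothesis on the Pins}\label{sec:hyp}

We first show that the hypothesis cannot be read in two natural weaker ways.

\begin{example}\label{ex:twins}
Let $d\ge4$. The vertices of $H$ are $u$, $w$ and the elements of disjoint sets $A_1,\dots,A_{2d-2}$, each of size $d-3$. The hyperedges are the singletons $\{a\}$ for $a\in\bigcup_i A_i$ and the sets $A_i\cup\{u,w\}$. All weights are $1$.

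\emph{Conditions (1) and (2) hold.} Let $\pi$ send the $t$-th copy of $\{a\}$ to $(a,t)$. Each of the other $2d-2$ hyperedges has a single copy, with $C_k(1)=[d-1]$. Send these copies bijectively to $\{u,w\}\times[d-1]$.

\emph{No framework on $H$ is rigid.} If $p_u$ and $p_w$ are distinct points, sliding $p_w$ along their line changes no $L_k$. If they coincide, moving $p_w$ can only enlarge the $L_k$.

\emph{There is a framework in which any $d$ pins are linearly independent.} Number the standard basis of $\R^d$ as $\varepsilon_0,\dots,\varepsilon_{d-1}$, and let $\gamma(\tau)=(1,\tau,\dots,\tau^{d-1})$. Choose disjoint sets $T_1,\dots,T_{2d-2}$, each of $d-2$ real numbers with sum zero. For $d=4$ one can take $T_i=\{i,-i\}$. Put $p_u=\varepsilon_{d-3}$ and $p_w=\varepsilon_{d-1}$. Place the vertices of $A_i$, and their pins, at $d-3$ of the points of $\gamma(T_i)$. Use the remaining point as the pin of $A_i\cup\{u,w\}$.

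The polynomial $\prod_{\tau\in T_i}(z-\tau)$ has no terms of degree $d-3$ or $d-1$. So the hyperplane orthogonal to its coefficient vector contains $p_u$, $p_w$ and $\gamma(T_i)$. The $d-1$ vectors placed at $A_i\cup\{u,w\}$ are independent, as the Vandermonde determinant in the first $d-3$ coordinates shows. They therefore span this hyperplane, and the incidence holds. All pins are distinct points of $\gamma$, so any $d$ of them are independent.
\end{example}

Thus the theorem is false if general position only means that any $d$ pins are independent. It is also false without realizability: with arbitrarily generic pins, this $H$ satisfies (1) and (2) but has no rigid framework. In the language of \cite{stw16}, the \emph{pure condition} $\det M$ of this hypergraph vanishes identically.

Say that $H$ \emph{forces special position} if the image of $\Phi$ has measure zero. By Sard's theorem, and because a submersion is an open map, this happens exactly when $d\Phi$ is nowhere onto. Equivalently, no system on $H$ meets the hypothesis of Theorem~\ref{thm:main}. The next proposition shows that no correct version of the sufficiency statement can cover more hypergraphs than ours.

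\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(a)] If $H$ does not force special position, then a generic framework on $H$, whatever its pins, is minimally rigid if and only if (1) and (2) hold.
\item[(b)] If $H$ forces special position and satisfies (1), then no system on $H$ is generically minimally rigid.
\item[(c)] If $d\le3$ and $H$ satisfies (1) and (2), then $H$ does not force special position.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The map $\Phi$ is analytic on a connected manifold, and $d\Phi$ is onto somewhere. So it is onto on an open dense set, and regular frameworks are dense among all frameworks. We may therefore assume that the given generic framework is regular. Now apply Lemmas~\ref{lem:count} and~\ref{lem:label}.

(b) Every nonempty open subset of the domain contains a point $(p,b)$ with $p$ nondegenerate at which the rank of $d\Phi$ is locally maximal, hence locally constant. As $\delta=0$ and $d\Phi$ is not onto, this rank is less than the dimension of the domain. By the constant rank theorem the fiber through $(p,b)$ has positive dimension. Since $p$ and the pins determine $b$, the corresponding framework is not rigid. So non-rigid frameworks are dense, and no generic framework is minimally rigid.

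(c) Choose distinct points $p_v$, no three collinear if $d=3$. Each hyperedge has $s_k=1$ or $d-s_k=1$. So in the labeling given by (2), all copies with given $k$ and $l$ have the same tail $v$. Let $b^{k,l}$ be the indicator vector of $v$, which puts the pin at $p_v$. Then \eqref{eq:reduced} is a direct sum over $v$ of natural maps $\R^d/\langle p_v\rangle\to\bigoplus\R^d/L_k$, with one target summand for each pin at $p_v$. Each $v$ is the tail of exactly $d-1$ copies. So either it carries just the pin of the hyperedge $\{v\}$, or $d=3$ and it carries two pins of two-element hyperedges. In the second case these hyperedges differ by (2b), so they span distinct lines through $p_v$. In both cases the map at $v$ is an isomorphism. Hence $d\Phi$ is onto at $(p,b)$.
\end{proof}

\section{Open Questions}

For $d\le3$, Proposition~\ref{prop:sharp} shows that (1) and (2) alone make every generic framework minimally rigid. For $d\ge4$ they do not, by Example~\ref{ex:twins}. Neither \cite{stw16} nor this paper answers the following.

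\begin{question}
For $d\ge4$, is there a combinatorial test for whether a weighted hypergraph forces special position?
\end{question}

The question includes low-rank matrix completion. Pin $d$ vertices by singleton hyperedges and use their pins as the coordinate basis. Add a set $U$ of $r$ further vertices, and give each remaining pin a hyperedge $U\cup A$, where $A$ is a set of pinned vertices. The incidence says that the pin agrees, outside the coordinates in $A$, with a vector of $\langle p_u:u\in U\rangle$. So the system is realizable exactly when a partially specified matrix has a completion of rank at most $r$, the problem studied in \cite{ktt}.

\section{Conclusion}

We derived the rigidity theorem of Sitharam, Tarifi and Wang from a dimension count for the pin map and a bipartite edge-coloring. We also showed that its hypothesis on the pins is essential in every dimension $d\ge4$. Among the hypergraphs satisfying (1) and (2), it excludes exactly those for which the conclusion fails.

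\begin{thebibliography}{99}

\bibitem{ar78} L.~Asimow and B.~Roth, \emph{The rigidity of graphs}, Trans. Amer. Math. Soc., 245 (1978), pp.~279--289.

\bibitem{cmnt} J.~Cruickshank, F.~Mohammadi, A.~Nixon, and S.~Tanigawa, \emph{Identifiability of points and rigidity of hypergraphs under algebraic constraints}, arXiv:2305.18990, 2023.

\bibitem{ktt} F.~J.~Kir\'aly, L.~Theran, and R.~Tomioka, \emph{The algebraic combinatorial approach for low-rank matrix completion}, J. Mach. Learn. Res., 16 (2015), pp.~1391--1436; arXiv:1211.4116.

\bibitem{konig} D.~K\H{o}nig, \emph{\"Uber Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre}, Math. Ann., 77 (1916), pp.~453--465.

\bibitem{lang} S.~Lang, \emph{Algebra}, revised 3rd ed., Springer, 2002.

\bibitem{sard} A.~Sard, \emph{The measure of the critical values of differentiable maps}, Bull. Amer. Math. Soc., 48 (1942), pp.~883--890.

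\bibitem{stw14} M.~Sitharam, M.~Tarifi, and M.~Wang, \emph{An incidence geometry approach to dictionary learning}, in Proc. 26th Canadian Conference on Computational Geometry, 2014; arXiv:1402.7344.

\bibitem{stw16} M.~Sitharam, M.~Tarifi, and M.~Wang, \emph{Combinatorial rigidity of incidence systems and application to dictionary learning}, arXiv:1603.04109, 2016.

\bibitem{ws15} M.~Wang and M.~Sitharam, \emph{Combinatorial rigidity and independence of generalized pinned subspace-incidence constraint systems}, in Automated Deduction in Geometry (ADG 2014); arXiv:1503.01837.

\bibitem{ww87} N.~White and W.~Whiteley, \emph{The algebraic geometry of motions of bar-and-body frameworks}, SIAM J. Algebraic Discrete Methods, 8 (1987), pp.~1--32.

\end{thebibliography}

\end{document}
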